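# Point-Sliding for Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Faigle, Hunting, Kern, Prakash and Supowit described the update of the Yamnitsky-Levin algorithm as point-sliding. We observe that every convex body in $\mathbb R^n$, $n\ge2$, can be slid, and that sliding an ellipsoid gives the ellipsoid method. We then ask which body shrinks fastest against the worst cut when test point and step are chosen optimally. Simplices are the unique slowest bodies in every dimension. Ellipsoids are the unique fastest bodies in all sufficiently large dimensions. The rate of an arbitrary body is determined asymptotically by its inradius in isotropic position, and sliding preserves the shape exactly for the bases of homogeneous cones. Finally, if updates other than sliding are admitted, a truncated ball achieves a strictly smaller volume ratio than the ellipsoid.

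**Key Words:** Ellipsoid method, simplices method, point-sliding, homogeneous cone, Steiner symmetrization.

## 1 Introduction

The ellipsoid method (Khachiyan [1979]) and the simplices method (Yamnitsky and Levin [1982]) both cut a body of a fixed shape in two and enclose one half in a smaller body of the same shape. Their guaranteed volume ratios are

$$\rho_E=\frac n{n+1}\Big(\frac{n^2}{n^2-1}\Big)^{(n-1)/2}\approx 1-\frac1{2n},\qquad \rho_S=\frac n{n+1}\Big(\frac{n^2}{n^2-1}\Big)^{n-1}\approx1-\frac1{2n^2}.$$

Faigle et al. [1997] interpreted the simplex update as *point-sliding* and reduced the choice of the best slide to the minimization of a convex function $r(t)$. Related simplex methods are studied by Antsiferov and Bulatov [1987] and Levin [2021]. The method of Vaidya [1996] is faster, but uses polytopes of changing shape.

It seems not to have been asked what is special about these two shapes. We show that both updates are instances of one operation, which applies to every convex body $B$ and has a guaranteed ratio $\rho(B)$. Our main result (Theorems 4.1 and 5.7) is

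$$\rho_E\le\rho(B)\le\rho_S ,$$

with equality on the left only for ellipsoids and on the right only for simplices. The right inequality is proved for all $n\geq2$. The left one is proved for $n\ge n_0$, an absolute constant. For steps that do not depend on the cut, as in the two classical methods, $\rho_E$ is a lower bound for all $n\ge2$.

Some of the tools are borrowed. Volumes of projective images of a body, which is what slides turn out to be, are studied by Meyer and Werner [1998] and Klartag [2018]. The comparison with a pyramid goes back to Grünbaum [1960]. Lemma 5.4 adapts the symmetrization proofs of Busemann-Petty inequalities by Campi and Gronchi [2002] and Lutwak et al. [2010]. Symmetrization alone settles the case of a fixed step. The main work is to allow an optimal step together with an arbitrary test point.

Section 2 collects known facts and Section 3 defines point-sliding. Sections 4 and 5 find the slowest and the fastest body. Section 6 states the algorithm and determines the shapes it preserves. Section 7 treats the truncated ball.

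## 2 Ellipsoids and Isotropic Bodies

Throughout, $n\ge2$ and $U$ is the Euclidean unit ball. For a convex body $B$, we write $X$ for a uniformly distributed point of $B$ and $h_B(a)=\max_{x\in B}a^Tx$. For $|a|=1$, the half-space $\{a^Tx\ge\alpha\}$ has *depth* $\alpha$ in $U$. Depth in other ellipsoids is defined by affine invariance.

**Lemma 2.1:** *For $-1/n\le\alpha<1$, the smallest ellipsoid containing $U\cap\{a^Tx\ge\alpha\}$ has center $\frac{1+n\alpha}{n+1}a$, semi-axis $\frac{n(1-\alpha)}{n+1}$ along $a$, and remaining semi-axes $n\sqrt{(1-\alpha^2)/(n^2-1)}$. Its volume is $\kappa(\alpha)\operatorname{vol}U$, where $\kappa$ is strictly decreasing, $\kappa(-1/n)=1$ and $\kappa(0)=\rho_E$.*

*Proof:* See Bland et al. [1981]. □

Expanding logarithms gives $e^{-1/n}<\rho_E<e^{-1/(2n)}$ and $\rho_S<e^{-1/(2(n+1)^2)}$.

We call $B$ *isotropic* if $EX=0$ and $EXX^T=I$. Every convex body has an isotropic affine image, unique up to orthogonal maps. We denote by $R(B)$ the radius of a largest ball, with any center, in that image. The letters $c,C$ denote positive absolute constants that may change from line to line. All $O$- and $o$-terms are uniform in the body, the test point and the cut.

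**Lemma 2.2:** *If $B$ is isotropic, then*

(i) $U\subset\operatorname{int}B$ *and* $B\subseteq(n+1)U$,

(ii) $Ee^{c|a^TX|}\le2$ *for* $|a|=1$,

(iii) $\operatorname{vol}B\le\operatorname{vol}(\sqrt{n+2}\,U)$.

*In particular, $1\le R(B)\le\sqrt{n+2}$.*

*Proof:* For (i) see Kannan et al. [1995]. Statement (ii) is Borell's lemma, see Brazitikos et al. [2014]. Among sets of given volume, the centered ball minimizes $E|X|^2$. For radius $s$ this moment is $ns^2/(n+2)$, which gives (iii). □

## 3 Half-Bodies and Point-Sliding

Let $q\in\operatorname{int}B$ be a *test point*. A *cut* through $q$ is given by a unit vector $a$ or, equivalently, by the affine function

$$\ell(x)=\frac{h_B(a)-a^Tx}{h_B(a)-a^Tq},$$

which satisfies $\min_B\ell=0$ and $\ell(q)=1$. It leaves the *half-body*

$$\tfrac12B=\{x\in B\mid a^Tx\ge a^Tq\}=\{x\in B\mid \ell(x)\le1\}.$$

**Definition 3.1:** *Let $p\in B$ satisfy $\ell(p)=0$. For $0<t\le1$, the body $B(t)$ obtained by* point-sliding *is the image of $B$ under*

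$$x\mapsto p+\frac{x-p}{t+(1-t)\ell(x)}. \tag{1}$$

*We put $r(t)=\operatorname{vol}B(t)/\operatorname{vol}B$ and*

$$\rho(B,q)=\sup_a\,\inf_t\,r(t),\qquad \rho(B)=\inf_q\rho(B,q).$$

The number $\rho(B)$ is an affine invariant.

**Lemma 3.2:** *$B(t)$ is a convex body containing $\frac12B$. The function $r$ is convex, and*

$$r(t)=t\,E\big(t+(1-t)\ell(X)\big)^{-(n+1)}. \tag{2}$$

*Moreover, $\rho(B,q)$ is continuous in $q$.*

*Proof:* Take $p=0$, so that $\ell$ is linear, and let $\gamma(x)=\inf\{s>0\mid x\in sB\}\in[0,\infty]$. Following (1) along each ray from $0$, we find

$$B(t)=\{x\mid t\gamma(x)+(1-t)\ell(x)\le1\}. \tag{3}$$

This proves the first statement. It also gives $n!\operatorname{vol}B(t)=\int e^{-t\gamma-(1-t)\ell}$, which is convex in $t$. The Jacobian of (1) is $t(t+(1-t)\ell)^{-(n+1)}$, whence (2). A small change of $q$ multiplies each $\ell$ by a factor in $[1/\lambda,\lambda]$ with $\lambda$ close to $1$. By (3), this changes $r(t)$ by a factor of at most $\lambda^n$. □

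For the standard simplex, (3) is the simplex $S(t)$ of Faigle et al. [1997], and $r(t)=\prod_{v}(t+(1-t)\ell(v))^{-1}$, the product running over the vertices $v\ne p$.

Now let $B=U$ and $q=0$. Since (1) is projective, every $B(t)$ is an ellipsoid of revolution through $p=a$ and through the equator. For $t=1-1/n$, the point $-a$ moves to $-\frac{n-1}{n+1}a$, so $B(t)$ is the ellipsoid of Lemma 2.1 with $\alpha=0$. Thus *the ellipsoid method is point-sliding*, and $t=1-1/n$ minimizes $r$. Every other test point lies on a hyperplane through $0$, so $\rho(U)=\rho_E$.

## 4 The Slowest Body

**Theorem 4.1:** *For every convex body $B$ and every cut through its centroid, $r(1-1/n^2)\le\rho_S$. Hence $\rho(B)\le\rho_S$. Equality $\rho(B)=\rho_S$ holds if and only if $B$ is a simplex.*

*Proof:* Let $\bar x$ be the centroid and $\ell$ a cut through it. Then $\ell(X)$ has mean $1$ and a density $f$ on some interval $[0,b]$. By Brunn's theorem, $f^{1/(n-1)}$ is concave there. We compare $f$ with

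$$f_0(z)=\frac n{n+1}\Big(1-\frac z{n+1}\Big)_+^{n-1},\qquad z\ge0 .$$

This is the density that arises for a simplex when $\ell$ is $n+1$ times a barycentric coordinate. It also has mean $1$.

Since $f_0^{1/(n-1)}$ is convex, $\{f>f_0\}$ is an interval. Suppose $f\neq f_0$. Let $\psi$ be strictly convex and let $\psi_1$ be the affine function that agrees with $\psi$ at the ends of this interval. Then

$$\int(f-f_0)\psi=\int(f-f_0)(\psi-\psi_1)<0 .$$

By (2) and the product formula for simplices, we get for $0<t<1$

$$r(t)\le t^{-(n-1)}(n+1-nt)^{-1}. \tag{4}$$

The right side has minimum $\rho_S$, attained at $t_0=1-1/n^2$. Equality in (4) requires $f=f_0$. In that case $bf(0)/n=1$, so $B$ has the same volume as an inscribed pyramid with base $B\cap\{\ell=0\}$, and equals that pyramid.

If $B$ is a simplex and $q$ is any test point, some barycentric coordinate has $\lambda_j(q)\ge1/(n+1)$. The cut $\lambda_j/\lambda_j(q)$ satisfies the reverse of (4). Hence $\rho(B)=\rho_S$.

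Suppose that $B$ is not a simplex. Call an extreme point a *tip* if some affine function vanishes at all other extreme points but not at this one. Tips are affinely independent, so some extreme point $w$ is not a tip. Equality in (4) therefore implies $\ell(w)=0$.

Put $q=(1-\varepsilon)\bar x+\varepsilon w$. The cuts through $q$ are the functions $\ell/\ell(q)$, where $\ell$ is a cut through $\bar x$. By (2), their ratio $r(t_0)$ is continuous in $(\ell,q)$ and strictly increasing in $\ell(q)$. If $\ell(w)\le\frac12$, then $\ell(q)<1$, so $r(t_0)<\rho_S$. On the compact set of cuts with $\ell(w)\ge\frac12$, we have $r(t_0)<\rho_S$ for $\varepsilon=0$, and thus for small $\varepsilon$. By compactness, $\rho(B,q)<\rho_S$. □

## 5 The Fastest Body

Except in Lemma 5.4 and Proposition 5.5, we assume in this section that $n$ exceeds a suitable absolute constant and that $B$ is isotropic. For a cut $a$ through $q$ we write

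$$Z=a^TX,\quad h=h_B(a),\quad \mu=a^Tq,\quad H=h+n\mu .$$

Put $\phi(y)=(1-y)^{-(n+1)}$. The substitution $t=(1-vh)/(1-v\mu)$ maps $0\le v<1/h$ decreasingly onto $0<t\le1$ and turns (2) into

$$r=(1-v\mu)^n(1-vh)\,E\phi(vZ). \tag{5}$$

**Lemma 5.1:** *For $0\le v\le v_1:=7n^{-3/2}$,*

$$\ln r\le-vH+\tfrac12n^2v^2\big(1+O(n^{-1/3})\big). \tag{6}$$

*If $|\mu|\le2$, $h\le n^{5/6}$ and $H\le3\sqrt n$, then (6) holds with equality, and $r>1$ for $v\ge v_1$.*

*Proof:* We have $|vZ|\le\frac12$ by Lemma 2.2(i), and $|\phi'''(y)|\le Cn^3e^{Cn|y|}$ for $|y|\le\frac12$. Taylor's formula and Lemma 2.2(ii) give

$$E\phi(vZ)=1+\tfrac12(n+1)(n+2)v^2+O(n^3v^3). \tag{7}$$

The logarithm of $(1-v\mu)^n(1-vh)$ is at most $-vH$. Under the additional assumptions it equals $-vH-O(nv^2+h^2v^2)$. In that case $n\ln r\ge-21+24.5-o(1)>0$ at $v_1$. Since $r$ is convex in $t$ and equals $1$ at $v=0$, it exceeds $1$ for all $v\ge v_1$. □

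**Lemma 5.2:** *Suppose $\rho(B,q)\le e^{-S^2/(2n^2)}$ with $0<S\le\sqrt{2n}$. Then $B$ contains the ball of radius $S(1-Cn^{-1/3})$ with center*

$$z_0=-(1-2n^{-1/3})\,nq .$$

*If $S=\sqrt n$, then also $|q|=O(n^{-1/3})$.*

*Proof:* At $v=0$ we have $dr/dv=-H$. Convexity in $t$ and $\inf r<1$ force $H>0$ for every cut. Taking $a$ opposite to $q$ shows $n|q|\le n+1$, so $|\mu|\le2$.

Let $h\le n^{5/6}$. If $H\le3\sqrt n$, Lemma 5.1 gives $\inf\ln r\ge-(1+O(n^{-1/3}))H^2/(2n^2)$, so $H\ge S(1-Cn^{-1/3})$. If $H>3\sqrt n$, this last inequality is trivial. With $\varepsilon=2n^{-1/3}$ we obtain

$$h-a^Tz_0=(1-\varepsilon)H+\varepsilon h\ge S(1-Cn^{-1/3}).$$

The same holds for $h>n^{5/6}$, because then $\varepsilon h\ge2\sqrt n$. This proves the inclusion.

For $S=\sqrt n$, the ball contains $X$ with probability at least $e^{-Cn^{2/3}}$, by Lemma 2.2(iii). Half of it lies in $\{z_0^Tx\ge|z_0|^2\}$. Lemma 2.2(ii) yields $|z_0|=O(n^{2/3})$. □

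These lemmas determine the rate of every body asymptotically.

**Theorem 5.3:** *As $n\to\infty$, uniformly over all convex bodies,*

$$-\ln\rho(B)=\big(1+O(n^{-1/3})\big)\frac{R(B)^2}{2n^2}.$$

*Proof:* Let $z$ be the center of a largest inscribed ball. By Lemma 2.2(i), $|z|\le n$ and $q=-z/n\in\operatorname{int}B$. Every cut through $q$ has $H=h-a^Tz\ge R(B)$. Now (6) with $v=R(B)/n^2$ gives "$\ge$".

Conversely, if $\rho(B,q)<1$, apply Lemma 5.2 with $S=\min\{\sqrt{2n},\,n\sqrt{-2\ln\rho(B,q)}\}$. Then $S(1-Cn^{-1/3})\le R(B)\le\sqrt{n+2}$. So $S$ is the second term of the minimum, and "$\le$" follows. □

Theorem 5.3 does not decide whether a body can beat the ellipsoid in a lower order term. To exclude this we symmetrize. Write $x=(x',x_n)$ and

$$B=\{x\mid\ |x_n-g(x')|\le w(x')\},\qquad B^*=\{x\mid\ |x_n|\le w(x')\},$$

where $x'$ ranges over the projection of $B$. The functions $w\pm g$ are concave, and $B^*$ is the Steiner symmetral. If $X^*=(X',T)$ is uniform on $B^*$, then both points

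$$X^\pm=(X',\,g(X')\pm T)$$

are uniform on $B$.

For a bounded random variable $\omega$, let $\Gamma(B)$ be the set of all vectors $E(\omega X)$, taken over all couplings (joint distributions) of $\omega$ and $X$. This set is compact and convex. It is a weighted-mean region of the kind studied by Dyckerhoff and Mosler [2011].

**Lemma 5.4:** *Let $n\ge2$ and let $G$ be the first coordinate of a uniform point of $sU$. Let $\omega$ be a bounded increasing function of $G$ with $E\omega G=s$. Then $\operatorname{vol}\Gamma(B)\ge\operatorname{vol}B$ for every convex body $B$.*

*Proof:* If $z=E\omega X^*\in\Gamma(B^*)$, then $\Gamma(B)$ contains both points $E\omega X^\pm=(z',E\omega g(X')\pm z_n)$. Hence $\Gamma(B^*)\subseteq\Gamma(B)^*$, and symmetrization does not increase $\operatorname{vol}\Gamma$.

A suitable sequence of symmetrals of $B$ converges to a centered ball of the same volume (Schneider [2014]). The uniform distributions converge in total variation, so the sets $\Gamma$ converge too. By the rearrangement inequality, $\Gamma(sU)=sU$. By scaling, $\Gamma$ fixes every centered ball. □

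**Proposition 5.5:** *For every $n\ge2$, every convex body, every test point and every fixed $t$, some cut has $r(t)\ge\rho_E$.*

*Proof:* We may take $q=0$ and $u=1-t>0$. Then $r(t)=tE\phi(uY)$ with $Y=a^TX/h_B(a)$. Apply Lemma 5.4 with $s=1$ and $\omega$ a positive multiple of $\phi'(uG)$. Some $a$ has $h_{\Gamma(B)}(a)\ge h_B(a)$, so some coupling has $E\omega Y\ge1=E\omega G$. Convexity of $\phi$ gives $E\phi(uY)\ge E\phi(uG)$. Thus $r(t)$ is at least the corresponding ratio for the ball. □

When $t$ depends on the cut, we need a finer inequality. From now on, let $G$ belong to the isotropic ball, of radius $h_0=\sqrt{n+2}$. Its optimal parameter in (5) is $v_0=1/(nh_0)$. Put

$$\varphi_0=E\phi(v_0G),\qquad \omega=\frac{n-1}{n\varphi_0}\,\phi'(v_0G).$$

Then $\rho_E=(1-1/n)\varphi_0$. Stationarity of (5) at $v_0$ says $E\omega G=h_0$, so Lemma 5.4 applies.

We write $\|\cdot\|$ for the $L_{4/3}$-norm of a random variable. Since $|v_0G|\le1/n$, the weight $\omega$ differs from a constant by at most $C\sqrt n\,|G|$. By Hölder's inequality,

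$$|E\omega D|\le C\sqrt n\,\|D\|\qquad\text{whenever }ED=0. \tag{8}$$

**Lemma 5.6:** *If $\rho(B,q)\le\rho_E$, then for every cut and every coupling of $Z$ and $G$,*

$$h+(n-1)\mu\ \ge\ E\omega Z+\sqrt n\,\big(c\|Z-G\|^2-C\mu^2\big). \tag{9}$$

*Proof:* By Lemma 5.2, $\mu=O(n^{-1/3})$. There is a $v\in(0,v_1]$ with $r\le\rho_E$. Indeed, if $H\ge3\sqrt n$, then $v=n^{-3/2}$ will do, by (6). Otherwise $h=O(n^{2/3})$, and by Lemma 5.1 the minimum of $r$ is attained in this range.

Put $D=vZ-v_0G$ and $N=E\omega Z$. Expanding $\phi$ at $v_0G$, we write $E\phi(vZ)=\varphi_0(1+\alpha+\beta)$, where

$$\alpha=\frac n{n-1}E\omega D=\frac{nvN-1}{n-1},\qquad \beta=\frac{E\,\phi''(\zeta)D^2}{2\varphi_0},$$

and $\zeta$ lies between $vZ$ and $v_0G$. We have $\phi''(\zeta)\ge cn^2e^{-2nv|Z|}$. Hölder's inequality gives

$$\|D\|^2\le E\big(D^2e^{-2nv|Z|}\big)\,\big(Ee^{4nv|Z|}\big)^{1/2},$$

so $\beta\ge cn^2\|D\|^2$. By (8), $\alpha^2\le C\beta/n$ and $\alpha=O(1/n)$. By (7), $\alpha+\beta=O(1/n)$, so $\beta^2\le C\beta/n$.

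In view of (5), the inequality $r\le\rho_E$ reads

$$(1-v\mu)^n\Big(1-\alpha-\frac{nv}{n-1}(h-N)\Big)(1+\alpha+\beta)\le1 .$$

With $\nu=nv\mu=o(1)$, it follows that

$$\frac{nv}{n-1}(h-N)\ \ge\ \beta-\nu-C(\alpha^2+\beta^2+\nu^2)\ \ge\ \frac\beta2-\nu-C\nu^2 .$$

Divide by $nv/(n-1)$ and put $s=v/v_0\le8$. This gives (9) with $\|sZ-G\|$ in place of $\|Z-G\|$. Finally,

$$|s-1|\le|s^2-1|=|E(sZ-G)(sZ+G)|\le C\|sZ-G\| ,$$

so $\|Z-G\|\le C\|sZ-G\|$. □

We come to the main theorem.

**Theorem 5.7:** *There is an $n_0$ such that, for $n\ge n_0$, every convex body $B\subset\mathbb R^n$ satisfies $\rho(B)\ge\rho_E$, with equality if and only if $B$ is an ellipsoid.*

*Proof:* Let $B$ be isotropic with $\rho(B)\le\rho_E$. We have to show that $B$ is a ball. By Lemma 5.2, a minimizing sequence of test points eventually lies in $U\subset\operatorname{int}B$. By continuity, some $q$ has $\rho(B,q)\le\rho_E$, and $|q|=O(n^{-1/3})$.

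Choose orthonormal coordinates with $q$ on the last axis, and put $\tau=\|g(X')\|$. Isotropy gives $Eg(X')=0$ and $E(g(X')X')=0$.

*Claim 1:* $\tau\le C|q|$.

Let $y=(y',\eta)$ with $\eta>0$. The concave functions $f_\pm(x')=y'^Tx'+\eta(w\pm g)(x')$ satisfy $f_++f_-\le2h_{B^*}(y)$. By separation, some affine function $b^Tx'+b_0$ lies between $f_+$ and $2h_{B^*}(y)-f_-$. Therefore the vectors $y^\pm=(y'\mp b,\pm\eta)$ satisfy

$$h_B(y^+)+h_B(y^-)\le2h_{B^*}(y).$$

Couple $G$ with $X^*$ so that $E(\omega\,y^TX^*)=h_{\Gamma(B^*)}(y)$. Put

$$Z^\pm=(y^\pm)^TX^\pm,\quad \sigma_\pm=|y^\pm|,\quad d_\pm=\|Z^\pm/\sigma_\pm-G\|,\quad s=1/\sigma_++1/\sigma_- .$$

Note that $Z^++Z^-=2y^TX^*$ and $(y^\pm)^Tq=\pm\eta q_n$. Apply (9) to the two cuts $y^\pm/\sigma_\pm$, multiply by $\sigma_\pm$ and add. The terms linear in $q$ cancel, leaving

$$2h_{B^*}(y)\ge2h_{\Gamma(B^*)}(y)+\sqrt n\,\big(c(\sigma_+d_+^2+\sigma_-d_-^2)-Cs\eta^2|q|^2\big). \tag{10}$$

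The conditional expectation of $Z^+/\sigma_+-Z^-/\sigma_-$ given $X'$ has the form $F=s\eta\,g(X')+L$, with $L$ linear in $X'$. Thus $\|F\|\le d_++d_-$. Since $g(X')$ is orthogonal to $L$,

$$\|L\|_2^2=E(FL)\le\|F\|\,\|L\|_4\le C\|F\|\,\|L\|_2 .$$

Hence $s\eta\tau\le\|F\|+\|L\|_2\le C(d_++d_-)$. By the Cauchy-Schwarz inequality,

$$\sigma_+d_+^2+\sigma_-d_-^2\ge(d_++d_-)^2/s\ge cs\eta^2\tau^2 .$$

If $\tau$ exceeded a sufficiently large constant times $|q|$, then (10) would give $h_{B^*}(y)>h_{\Gamma(B^*)}(y)$ whenever $\eta>0$. Both sets are symmetric about $x_n=0$, so $\Gamma(B^*)$ would be a proper closed subset of $B^*$. This contradicts Lemma 5.4.

*Claim 2:* $q=0$.

From (9) and from Lemma 5.2 we have, for all unit vectors $a$,

$$h_B(a)\ge h_{\Gamma(B)}(a)-(n-1)a^Tq-C\sqrt n\,|q|^2,\qquad h_B(a)\ge\tfrac12\sqrt n+a^Tz_0 .$$

Combine these with weights $1-\lambda$ and $\lambda=2C|q|^2=o(1)$. The result is

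$$A:=z_1+(1-\lambda)\Gamma(B)\subseteq B,\qquad\text{where } z_1=-(1+o(1))\,nq .$$

By Lemma 5.4, $\Pr(X\in A)\ge e^{-\delta}$ with $\delta=O(n|q|^2)$. Let $m=E(X_n\mid X\in A)$. Then $|m|\le C(\sqrt\delta+\delta)$. For $\delta\le1$, this follows from $EX_n=0$ and the Cauchy-Schwarz inequality on the complement of $A$. For $\delta\ge1$, it follows from Jensen's inequality and Lemma 2.2(ii). Hence

$$|m|\le C(\sqrt n\,|q|+n|q|^2)\le Cn^{2/3}|q| .$$

On the other hand, along with $z=E\omega X^+$, the set $\Gamma(B)$ contains $E\omega X^-=(z',2E\omega g(X')-z_n)$. By (8) and Claim 1, $|E\omega g(X')|\le C\sqrt n\,|q|$. Applying this to both ends of a vertical chord of $\Gamma(B)$, we see that its midpoint is within $C\sqrt n\,|q|$ of the hyperplane $x_n=0$. The same is then true of the centroid of $\Gamma(B)$. Since $m$ is the last coordinate of the centroid of $A$, we get $|m|\ge\frac12n|q|$. For large $n$, the two bounds force $q=0$.

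Since $q=0$, the last axis can be chosen arbitrarily, and Claim 1 gives $\tau=0$ for each choice. Thus $B$ is symmetric about every hyperplane through $0$, and is a ball. □

## 6 The Algorithm

Every convex body can be used to start a method for solving $Ax<b$.

$A_0$: Choose a tolerance $\varepsilon>0$ and a convex body $B=B_0$ in which solutions are sought.

$A_1$: Test the centroid $q$ of $B$. IF it is a solution THEN STOP. ELSE shift a violated inequality so that it becomes a cut through $q$.

$A_2$: Replace $B$ by $B(1-1/n^2)$ or by any smaller $B(t)$. IF $\operatorname{vol}B<\varepsilon$ THEN STOP (the solutions in $B_0$ have volume less than $\varepsilon$). ELSE go to $A_1$.

By Theorem 4.1, for $\varepsilon<\operatorname{vol}B_0$ there are at most $\lceil2(n+1)^2\ln(\operatorname{vol}B_0/\varepsilon)\rceil$ iterations. In general the shape of $B$ changes, and the centroid has to be computed anew. We now determine when this does not happen.

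Let $K\subset\mathbb R^{n+1}$ be the cone generated by $B\times\{1\}$. It is called *homogeneous* if its linear automorphisms act transitively on its interior. This holds if and only if the dual cone is homogeneous (Vinberg [1963]).

**Theorem 6.1:** *The following statements are equivalent.*

(i) *$K$ is homogeneous.*

(ii) *Every slide $B(t)$ is an affine image of $B$.*

(iii) *For some test point $q$ and some continuous choice $t(a)\in(0,1)$, the slide $B(t(a))$ is an affine image of $B$ for every cut $a$.*

*Proof:* Regard affine functions on $\mathbb R^n$ as linear functions on $\mathbb R^{n+1}$. For $f$ positive on $B$, let $B_f=\{z\in K\mid f(z)=1\}$. If $p=0$ and $f=t+(1-t)\ell$, deleting the last coordinate maps $B_f$ affinely and bijectively onto $B(t)$. Two bases $B_f$ and $B_{f'}$ are affinely equivalent exactly when an automorphism of $K$ carries $f$ to $f'$. Thus (i) implies (ii). Trivially, (ii) implies (iii).

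Assume (iii), and let $\Omega=\{f\mid f>0\text{ on }B,\ f(q)=1\}$. This is a bounded convex domain of dimension $n$, whose boundary consists of the cuts $\ell$. The automorphisms of $K$ induce the group of projective automorphisms of $\Omega$. This Lie group preserves the Hilbert metric and acts properly (see Goldman [2022]). Hence the orbit $O$ of the constant function $1$ is a closed submanifold of $\Omega$.

By (iii), $O$ contains the set $\Sigma$ of all functions $t(a)+(1-t(a))\ell$. This is a topological $(n-1)$-sphere, bounding a compact region $V$ with $1\in\operatorname{int}V$. So $\dim O\ge n-1$.

Suppose $\dim O=n-1$. By invariance of domain, $\Sigma$ is a component of $O$. Choose an automorphism $\theta$ with $1\in\theta\Sigma$. Then $\theta\Sigma$ is a different component, so it lies in $\operatorname{int}V$. The set $\Omega\setminus\operatorname{int}V$ is connected, misses the boundary of $\theta V$, and is not contained in the compact set $\theta V$. Hence $\theta V\subseteq\operatorname{int}V$. This is impossible, because an isometry of a compact metric space into itself is surjective.

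Thus $O$ is open and closed in $\Omega$. So $O=\Omega$, and (i) follows. □

For symmetric cones the ratio can be computed exactly.

**Proposition 6.2:** *If $K$ is an irreducible symmetric cone of rank $k$, then*

$$\rho(B)=t_k^{\,(n+1)/k-n}\Big(\frac n{n+1}\Big)^{(n+1)/k},\qquad t_k=1-\frac1{n(k-1)},$$

*and this ratio is guaranteed by the fixed step $t_k$.*

*Proof:* We use the description of $K$ as the cone of squares of a simple Euclidean Jordan algebra with unit $e$ (Faraut and Korányi [1994]). Take $B=\{x\in K\mid\operatorname{tr}x=1\}$ and $q=e/k$. For $f\in\operatorname{int}K$, the integral $\int_Ke^{-\operatorname{tr}(f\circ x)}dx$ is proportional to $(\det f)^{-(n+1)/k}$. Integrating along rays gives

$$E\big(\operatorname{tr}(f\circ X)\big)^{-(n+1)}=(\det f)^{-(n+1)/k}.$$

For a primitive idempotent $u$, the cut $\ell_u(x)=k\operatorname{tr}(u\circ x)$ therefore has

$$r(t)=t\,\big[t^{k-1}(k-(k-1)t)\big]^{-(n+1)/k}.$$

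This is minimal at $t_k$, with the stated value. By the spectral theorem, every cut through $q$ is a convex combination of cuts $\ell_u$, and (2) is convex in $\ell$. So no cut is worse.

The average of $\ell_u$ over the automorphisms of the algebra is the constant $1$. Hence any test point $q'$ has $\ell_u(q')\ge1$ for some $u$, and by (2) it does no better than $q$. □

At $k=2$ the formulas give the step and the ratio of the ellipsoid method. At $k=n+1$ they give those of Yamnitsky and Levin. In between, $-\ln\rho(B)\sim1/(2n(k-1))$. For example, the positive semidefinite matrices of trace one yield a method with rate of order $n^{-3/2}$.

## 7 Beyond Point-Sliding

One might expect the ellipsoid to be optimal among all methods that use a single shape. This is false. The idea of reusing the previous cut is old (Shor and Gershovich [1979]). Here it is built into the shape.

**Theorem 7.1:** *Let $n\geq2$ and $B=U\cap\{x_1\ge-1/n\}$. There are a point $q\in\operatorname{int}B$ and a number $\rho<\rho_E$ such that every half of $B$ cut through $q$ lies in an affine image of $B$ of volume at most $\rho\operatorname{vol}B$.*

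*Proof:* Let $P=\{a^Tx\ge\alpha\}$ with $|a|=1$ and $|\alpha|<1/n$, and let $E'$ be the ellipsoid of Lemma 2.1. The formulas of that lemma show that $P$ has depth $-1/n$ in $E'$. So $E'\cap P$ is an affine image of $B$ that contains $B\cap P$, with volume ratio $\kappa(\alpha)$.

Let $\alpha'$ be the depth of $\{x_1\ge-1/n\}$ in $E'$. If $\alpha'>-1/n$, we can repeat the construction with $E'$ and this half-space. We obtain an affine image of $B$ that contains $B\cap P$, with ratio $\kappa(\alpha)\kappa(\alpha')$.

For $\alpha=0$,

$$\alpha'=-\frac{1+\frac n{n+1}a_1}{n\sigma},\qquad \sigma^2=\frac{n^2a_1^2}{(n+1)^2}+\frac{n^2(1-a_1^2)}{n^2-1}.$$

If moreover $a_1\le0$, then

$$\sigma^2-\Big(1+\frac{na_1}{n+1}\Big)^2=\frac{1-a_1^2}{n^2-1}+|a_1|\Big(\frac{2n}{n+1}-|a_1|\Big)>0,$$

so $\alpha'>-1/n$. By compactness, there is a $\delta\in(0,1/n)$ with $\alpha'\ge-1/n+\delta$ whenever $a_1\le\delta$ and $|\alpha|\le\delta$.

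Take $q=(\varepsilon,0,\dots,0)$ with $0<\varepsilon\le\delta$, so that $\alpha=\varepsilon a_1$. Cuts with $a_1\ge\delta$ have ratio at most $\kappa(\varepsilon\delta)<\rho_E$. The others have ratio at most $\kappa(-\varepsilon)\kappa(-1/n+\delta)$, which is less than $\rho_E$ for small $\varepsilon$. □

The improvement in Theorem 7.1 is slight. We do not know whether single shapes can achieve a ratio $1-c/n$ with a constant $c>\frac12$ for large $n$. We have not computed $n_0$, and Theorem 5.7 remains open for $2\le n<n_0$. In those dimensions Proposition 5.5 covers only steps that are independent of the cut.

## References

1. Antsiferov EG, Bulatov VP (1987) An algorithm of simplex imbeddings in convex programming. USSR Computational Mathematics and Mathematical Physics 27(2):36–41
2. Bland RG, Goldfarb D, Todd MJ (1981) The ellipsoid method: A survey. Operations Research 29:1039–1091
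3. Brazitikos S, Giannopoulos A, Valettas P, Vritsiou BH (2014) Geometry of isotropic convex bodies. AMS, Providence
4. Campi S, Gronchi P (2002) The $L^p$-Busemann-Petty centroid inequality. Advances in Mathematics 167:128–141
5. Dyckerhoff R, Mosler K (2011) Weighted-mean trimming of multivariate data. Journal of Multivariate Analysis 102:405–421
6. Faigle U, Hunting M, Kern W, Prakash R, Supowit KJ (1997) Simplices by point-sliding and the Yamnitsky-Levin algorithm. Mathematical Methods of Operations Research 46:131–142
7. Faraut J, Korányi A (1994) Analysis on symmetric cones. Clarendon Press, Oxford
8. Goldman WM (2022) Geometric structures on manifolds. AMS, Providence
9. Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10:1257–1261
10. Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. Discrete and Computational Geometry 13:541–559
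11. Khachiyan LG (1979) A polynomial algorithm in linear programming. Soviet Mathematics Doklady 20:191–194
12. Klartag B (2018) Isotropic constants and Mahler volumes. Advances in Mathematics 330:74–108
13. Levin LA (2021) Climbing LP algorithms. arXiv:2101.00101
14. Lutwak E, Yang D, Zhang G (2010) Orlicz centroid bodies. Journal of Differential Geometry 84:365–387
15. Meyer M, Werner E (1998) The Santaló-regions of a convex body. Transactions of the AMS 350:4569–4591
16. Schneider R (2014) Convex bodies: The Brunn-Minkowski theory, 2nd edn. Cambridge University Press
17. Shor NZ, Gershovich VI (1979) Family of algorithms for solving convex programming problems. Cybernetics 15:502–508
18. Vaidya PM (1996) A new algorithm for minimizing convex functions over convex sets. Mathematical Programming 73:291–341
19. Vinberg EB (1963) The theory of convex homogeneous cones. Transactions of the Moscow Mathematical Society 12:340–403
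20. Yamnitsky B, Levin LA (1982) An old linear programming algorithm runs in polynomial time. In: 23rd IEEE Symposium on Foundations of Computer Science: 327–328
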